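# WeCURE With Few Labels: Joint Continuum Limit And Sharp Label Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted curvature regularization (WeCURE) recovers missing values on a point cloud by minimizing a graph biharmonic energy with extra weight at the labeled points. Dong, Ju, Lu and Shi [7] studied a rescaled version of this energy. They labeled a fixed fraction of the data, sent the sample size $n$ to infinity, and afterwards sent the bandwidth $\varepsilon$ to zero. In this paper, we take the two limits together, assuming only $n\varepsilon^d\gg\log n$, and we determine how many labels are needed. Let $r_n$ be $1$, $\log(1/\varepsilon)$ or $\varepsilon^{4-d}$ for $d\le3$, $d=4$ or $d\ge5$, respectively. The continuum WeCURE model, extended to its natural domain, is the $\Gamma$-limit if and only if the number $m$ of labels satisfies $m/r_n\to\infty$. The same condition is necessary and sufficient for the WeCURE algorithm itself to recover a nonconstant Lipschitz function. At the critical scale we identify the limit of the algorithm. For $d\ge4$ the constraints become a fidelity term with an explicit coefficient. For $d\le3$ finitely many constraints survive at every admissible bandwidth.

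## 1. Introduction

In semi-supervised learning and image inpainting, a function is observed on $m$ points of a cloud of $n$ points, and its other values have to be inferred. A common approach joins points within distance $\varepsilon$ and minimizes an energy on the resulting graph. The low dimensional manifold model (LDMM) [14] uses the Dirichlet energy. The weighted nonlocal Laplacian (WNLL) [18] multiplies the contribution of the labeled points by $n/m$. Dong, Ju, Lu and Shi [7] added the squared graph Laplacian to these two energies and called the resulting models CURE and WeCURE.

### 1.1. Higher Order Regularization With Few Labels

The experiments in [7] show that WeCURE performs well when labels are scarce. The theory in [7, Theorems 5.2–5.4] does not reach this regime. It fixes $n/m$, takes an iterated limit, and identifies the limit only on $H_0^2$. It also scales the labeled and unlabeled interactions by different powers of $\varepsilon$, so its functional differs from the one the algorithm minimizes.

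We remove these four restrictions. The relevant number of labels is

$$
r_n=\begin{cases}1,&d=2,3,\\ \log(1/\varepsilon),&d=4,\\ \varepsilon^{4-d},&d\ge5.\end{cases}\tag{1.1}
$$

The weights make a label act on its whole $\varepsilon$-neighborhood, and $1/r_n$ is the order of the biharmonic capacity of that neighborhood. For $d\ge4$, the threshold $r_n$ is smaller by a diverging factor than the number of labels needed by the Dirichlet energy, by WNLL, or by CURE (Remark 3.6).

### 1.2. Other Related Works

Dunlop, Slepčev, Stuart and Thorpe [8] proved joint $\Gamma$-convergence for powers of the graph Laplacian, and considered finitely many labels or a fully labeled region. Weihs and Thorpe [22] proved that finitely many constraints survive on the torus, for high powers and under an upper bound on $\varepsilon$. Shi and Burger [17] treated the graph $p$-biharmonic equation with data at every vertex.

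The closest result on growing label sets is by Calder, Slepčev and Thorpe [4]. They found the scale $m\asymp n\varepsilon^2$ for the unweighted Dirichlet energy, with consistency under the further condition $m\varepsilon^d\gg\log n$. WNLL was analyzed in [19], and [3] showed that it degenerates with finitely many labels. Slepčev and Thorpe [20] observed for the $p$-Laplacian that spreading labels to their neighbors removes the upper bound on $\varepsilon$. We show that the weights of WeCURE have this effect.

Our critical fidelity term is a "strange term" in the sense of Cioranescu and Murat [6]. Such terms are known for the continuum biharmonic equation with small holes [11], and for first order nonlocal energies with periodic holes [1, 2]. Our correctors follow the idea of the point interaction approximation [15], and our heat kernel bounds adapt Nash's arguments [12]. To our knowledge, neither the threshold (1.1) nor the critical limit was known for WeCURE.

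### 1.3. Organization of the Paper

Section 2 defines the energies. Section 3 states the theorems, and Section 4 discusses what remains open. Appendix A develops the tools, and Appendix B proves the theorems.

## 2. Weighted Curvature Regularization: Setting and Models

### 2.1. Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open, bounded and connected, with Lipschitz boundary. Let $x_1,x_2,\dots$ be independent and uniform in $\Omega$. For $m=m_n\ge1$ put
$$P=\{x_1,\dots,x_n\},\qquad S=\{x_1,\dots,x_m\},\qquad U=P\setminus S.$$
Given the set $P$, the labeled set $S$ is a uniformly chosen subset of size $m$. The labels are the values on $S$ of a Lipschitz function $b$.

As in [7], the kernel $\eta:[0,\infty)\to[0,\infty)$ satisfies:

**(A1)** $\eta$ is positive and continuous at $0$.

**(A2)** $\eta$ is non-increasing.

**(A3)** $\eta$ has compact support.

We write $\eta(z)=\eta(|z|)$, $\eta_\varepsilon(z)=\varepsilon^{-d}\eta(z/\varepsilon)$ and $\sigma=\frac12\int\eta(z)z_1^2\,dz$. We normalize so that $|\Omega|=1$, $\int\eta=1$, and the support of $\eta$ is the closure of the open unit ball $B$. Throughout, $\lambda>0$ is fixed and
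$$\varepsilon=\varepsilon_n\to0,\qquad n\varepsilon^d/\log n\to\infty.\tag{2.1}$$

For functions on $V=P$ or $V=U$, let $\langle u,v\rangle=|V|^{-1}\sum_Vuv$, with norm $\|\cdot\|$, and let
$$Lu(x)=\frac1{|V|\varepsilon^2}\sum_{y\in V}\eta_\varepsilon(x-y)(u(x)-u(y)),\qquad \mathcal E(u)=\langle u,Lu\rangle .$$
We write $\bar u=\langle u,1\rangle$. The norm of $L^2(\Omega)$ is $\|\cdot\|_\Omega$.

### 2.2. The Discrete Energies

The algorithm of [7] uses $V=P$. Put
$$e(u)(x)=\frac1{2n\varepsilon^2}\sum_{y\in P}\eta_\varepsilon(x-y)(u(x)-u(y))^2+\lambda\,(Lu(x))^2 .$$
After normalization, the WeCURE energy of [7, Section 2] with curvature parameter $\lambda/(n\varepsilon^2)$ is
$$E_n(u)=\frac1n\sum_{x\in U}e(u)(x)+\frac1m\sum_{s\in S}e(u)(s)\quad\text{if }u=b\text{ on }S,\tag{2.2}$$
and $E_n(u)=+\infty$ otherwise.

The asymptotic analysis in [7, Section 5] uses $V=U$. With $\theta_n=m/(n-m)$, its functional is
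$$F_n(u)=2\mathcal E(u)+\lambda\|Lu+Au\|^2+Y_n(u)+2\lambda\theta_nX_n(u),\tag{2.3}$$
where
$$Au(x)=\frac1{|U|}\sum_{s\in S}\eta_\varepsilon(x-s)(u(x)-b(s)),\qquad g_u(s)=\frac1{|U|}\sum_{x\in U}\eta_\varepsilon(x-s)(b(s)-u(x)),$$
$$Y_n(u)=\frac1m\sum_{s\in S}\Big(\frac2{|U|}\sum_{x\in U}\eta_\varepsilon(x-s)(u(x)-b(s))^2+\lambda g_u(s)^2\Big),$$
$$X_n(u)=\frac1{m^2\varepsilon^2}\sum_{s,s'\in S}\eta_\varepsilon(s-s')(b(s)-b(s'))\,g_u(s).$$
Expanding (2.3) gives the seven terms of $WeCURE_{n,\varepsilon}$ in [7]. Here $\lambda$ multiplies the last five, as it does in the nonlocal functional there.

## 3. Asymptotic Analysis

Let $\mathcal L=-\sigma\Delta$ be the Neumann operator on $L^2(\Omega)$, and let $\mathcal H$ be its domain with the graph norm. For $p\ge2$ with $p>d/2$, the resolvent $(\mathcal L+1)^{-1}$ is bounded from $L^p(\Omega)$ to $C(\overline\Omega)$ [13]. In particular $\mathcal H\subset C(\overline\Omega)$ when $d\le3$.

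The continuum functionals equal $+\infty$ outside $\mathcal H$. On $\mathcal H$ they are
$$E_0(u)=\sigma\|\nabla u\|_\Omega^2+\lambda\sigma^2\|\Delta u\|_\Omega^2$$
and
$$
\begin{aligned}
F(u)={}&\lambda\sigma^2\|\Delta u\|_\Omega^2+2\sigma\|\nabla u\|_\Omega^2+2\lambda\sigma\theta\|\nabla(u-b)\|_\Omega^2\\
&+(2+\lambda+\lambda\theta^2)\|u-b\|_\Omega^2+2\lambda\theta\beta_\eta\int_{\partial\Omega}(u-b)\,\partial_{\mathbf n}b .
\end{aligned}
$$
Here $\mathbf n$ is the outer normal and
$$\beta_\eta=\int_0^\infty\Big(\int_{z_1>t}\eta\,dz\Big)\Big(\int_{z_1>t}z_1\eta\,dz\Big)dt .$$
With $\hat\varphi(\xi)=\int e^{-i\xi\cdot z}\varphi\,dz$, define the capacity $c_\eta\in(0,\infty)$ by $c_\eta=8\pi^2\sigma^2$ for $d=4$, and by
$$\frac1{c_\eta}=\min\Big\{\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{|\hat\varphi|^2}{(1-\hat\eta)^2}\,d\xi:\ \varphi\in L^2(B),\ \int_B\varphi=1\Big\}\quad\text{for }d\ge5.\tag{3.1}$$

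Convergence of graph functions is in the $TL^2$ metric of [9]. Statements about $\Gamma$-convergence and compactness are meant *in probability*: every subsequence has a further subsequence along which they hold almost surely.

**Theorem 3.1.** *Let $b\in C^2(\mathbb R^d)$ and $\theta_n\to\theta\in[0,\infty)$. Then $F_n$ $\Gamma$-converges to $F$ if and only if $m/r_n\to\infty$.*

**Theorem 3.2.** *(a) If $d\ge4$ and $m/r_n\to\kappa\in[0,\infty)$, then $E_n$ $\Gamma$-converges to*
$$E_0(u)+\lambda\kappa c_\eta\|u-b\|_\Omega^2 .$$
*(b) If $d\le3$ and $m$ is fixed, then $E_n$ $\Gamma$-converges to the functional equal to $E_0(u)$ when $u=b$ on $S$, and to $+\infty$ otherwise.*

**Theorem 3.3 (Compactness).** *Consider Theorem 3.1 with $m/r_n\to\infty$, Theorem 3.2(a) with $\kappa>0$, or Theorem 3.2(b). Sequences with energy bounded above are precompact, and the discrete minimizers converge in probability to the unique minimizer of the limit. In Theorem 3.2(a) with $\kappa=0$, the minimizers satisfy $\|u_n-\bar u_n\|\to0$ in probability.*

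**Theorem 3.4 (Recovery).** *Let $b$ be Lipschitz and nonconstant on $\Omega$, let $1\le m\le n$, and let $u_n$ minimize $E_n$. Then $\|u_n-b\|\to0$ in probability if and only if $m/r_n\to\infty$.*

**Remark 3.5.** A fixed ratio $\gamma=n/m>1$ gives $\theta=1/(\gamma-1)$ and $m/r_n\to\infty$. The first four terms of $F$ then form the local model of [7]. The boundary term does not appear in [7]. It vanishes if $\partial_{\mathbf n}b=0$ and is constant on $H_0^2$, but in general it affects the limit of the minimizers.

**Remark 3.6.** Setting $\lambda=0$ in (2.2), or replacing $1/m$ by $1/n$, gives the other three models of Section 1. The usual spike construction (Appendix B.4) shows that their minimizers become constant in the following regimes.

| Model | $\Vert u_n-\bar u_n\Vert\to0$ whenever |
|---|---|
| Dirichlet energy | $m\ll n\varepsilon^2$ |
| WNLL | $m\ll\varepsilon^{2-d}$ |
| CURE | $m\ll n\varepsilon^4$ |

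For $d\ge4$ all three scales are much larger than $r_n$. Hence there is a range of $m$ in which only WeCURE recovers $b$. For $d\ge5$ the gain over CURE is at least of order $n\varepsilon^d$, the degree of the graph. For $d\le3$, CURE forgets finitely many labels if $n\varepsilon^4\to\infty$, whereas WeCURE keeps them.

## 4. Conclusion and Future Work

We obtained the joint continuum limit of WeCURE, its sharp label threshold, and the limit of the algorithm at that threshold. Our statements hold in probability and assume uniform sampling and exact labels. Almost sure versions, noisy labels, and nonuniform densities on manifolds are not treated here. Neither are the nearest neighbor graphs used in the experiments of [7].

## Appendix A. Preliminaries

We treat $V=P$ and $V=U$ together, assuming $|U|\ge cn$ in the second case. Constants do not depend on $n$, and estimates are for large $n$. All arguments apply along subsequences. Each $\Gamma$-convergence proof uses countably many convergences in probability, which we make almost sure by a diagonal extraction.

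Expectations are conditional on the set $V$ unless stated otherwise. Let $\nu$ be the law of one labeled point. It is uniform on $P$ if $V=P$, and it is Lebesgue measure on $\Omega$ if $V=U$. We use two elementary facts.

* Given at most $n/2$ other labeled points, the law of a labeled point is at most $2\nu$.
* If $X$ is Hilbert valued and $\int X\,d\nu=0$, its sum over $k$ labeled points has mean square norm at most $k\int\|X\|^2d\nu$.

### A.1. Transport and the $TL^2$ Space

We use an intermediate density, as in [5]. Choose $\delta\ll\varepsilon$ with $n\delta^d\gg\log n$. The Voronoi cells of a maximal $\delta$-separated subset of $\Omega$ have volume comparable to $\delta^d$. By Chernoff's bound and Borel–Cantelli, almost surely every cell contains $1+o(1)$ times its expected number of points, uniformly over the cells. Divide each cell equally among its points. This gives $T:\Omega\to V$ with $|Tx-x|\le2\delta$. It pushes a density $\rho$, with $\|\rho-1\|_\infty\to0$, to the uniform measure on $V$.

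Put $Ju=u\circ T$. Then $u_n\to u$ in $TL^2$ means $Ju_n\to u$ in $L^2(\Omega)$. The map $T$ also shows that averages over $V$ at scale $\varepsilon$ behave as Riemann sums.

For $s\in\Omega$ define
$$D(s)=\frac1{|V|}\sum_{x\ne s}\eta_\varepsilon(x-s),\qquad q_s(x)=\frac{\eta_\varepsilon(x-s)1_{x\ne s}}{D(s)},\qquad Qu(s)=\langle q_s,u\rangle .$$
Uniformly in $s$, we have $D=D_\varepsilon+o(1)$, where $D_\varepsilon(s)=\int_\Omega\eta_\varepsilon(x-s)dx\in[c,1]$. Thus $\|L\|\le C\varepsilon^{-2}$. On $V$ we have $Lu=\varepsilon^{-2}D\,(u-Qu)$.

Let $B_s=\{x\in V:|x-s|\le\varepsilon\}$ and
$$|u|_s=\varepsilon^{-d/2}\|1_{B_s}u\|,\qquad \omega_s(u)=|u-Qu(s)|_s,\qquad [u]=\|(L+1)u\|.$$
For a constant $a$, the quantity $|u-a|_s$ is comparable to $\omega_s(u)+|Qu(s)-a|$. Finally, on $L^2(\Omega)$ let
$$L_\varepsilon f(x)=\varepsilon^{-2}\int_\Omega\eta_\varepsilon(x-y)(f(x)-f(y))\,dy,\qquad \mathcal E_\varepsilon(f,g)=\int_\Omega gL_\varepsilon f,$$
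and $\mathcal E_\varepsilon(f)=\mathcal E_\varepsilon(f,f)$.

**Lemma A.1.** *There is a linear map $I$ from graph functions to $H^1(\Omega)$ such that, uniformly in $u$ and $g\in L^2(\Omega)$,*
$$\|Iu-Ju\|_\Omega^2+\varepsilon^2\|\nabla Iu\|_\Omega^2\le C\varepsilon^2\mathcal E(u),\qquad \|Iu\|_{L^1}\le C\langle|u|,1\rangle,\tag{A.1}$$
$$\Big|\int_\Omega\rho\,(JLu)\,g-\mathcal E_\varepsilon(Ju,g)\Big|\le o(1)\,\mathcal E(u)^{1/2}\mathcal E_\varepsilon(g)^{1/2},\tag{A.2}$$
$$\int|u|_s^2d\nu\le C\|u\|^2,\qquad \int\omega_s(u)^2d\nu+\|Qu-u\|^2+\|Qu-Ju\|_\Omega^2\le C\varepsilon^2\mathcal E(u).\tag{A.3}$$

*Proof.* Take the Voronoi cells $C_i$ of a maximal $\varepsilon/10$-separated subset of $\Omega$. Let $f_i$ be the mean of $f\in L^2(\Omega)$ on $C_i$. Between equal or touching cells, $\eta_\varepsilon\ge c\varepsilon^{-d}$. Hence
$$\sum_i\int_{C_i}|f-f_i|^2+\varepsilon^d\sum_{C_i,C_j\text{ touch}}|f_i-f_j|^2\le C\varepsilon^2\mathcal E_\varepsilon(f).$$
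Any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-y|$. So cells within distance $3\varepsilon$ are joined by a chain of boundedly many touching cells, and the second sum may be extended to all such pairs. Inserting cell means gives, for every $\zeta\ge0$ supported in $3B$,
$$\iint_{\Omega^2}\varepsilon^{-d}\zeta\Big(\frac{x-y}\varepsilon\Big)|f(x)-f(y)|^2\le C\|\zeta\|_{L^1}\varepsilon^2\mathcal E_\varepsilon(f).\tag{A.4}$$

The integral in (A.2) is the form $\mathcal E_\varepsilon(Ju,g)$ with its kernel replaced by $\eta_\varepsilon(Tx-Ty)\rho(x)\rho(y)$. The two kernels differ by at most $\varepsilon^{-d}\zeta_n((x-y)/\varepsilon)$, where
$$\zeta_n(z)=\eta((|z|-4\delta/\varepsilon)_+)-\eta(|z|+4\delta/\varepsilon)+o(1)1_{2B}(z).$$
Since $\eta$ is monotone, $\|\zeta_n\|_{L^1}\to0$. Cauchy–Schwarz and (A.4) give first $\mathcal E(u)=(1+o(1))\mathcal E_\varepsilon(Ju)$, and then (A.2).

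Set $Iu=\sum_i(Ju)_i\chi_i$. Here $(\chi_i)$ is a partition of unity on $\Omega$, with $\chi_i$ supported within $\varepsilon$ of the center of $C_i$ and $|\nabla\chi_i|\le C/\varepsilon$. The cell estimate gives (A.1).

The first bound in (A.3) holds because balls of radius $\varepsilon$ have $\nu$-measure at most $C\varepsilon^d$. The others follow from this fact, Jensen's inequality, and (A.4) with $\zeta=1_{3B}$. ∎

In particular, (A.1) gives the Poincaré inequality $\|u-\bar u\|^2\le C\mathcal E(u)$.

For $u\in\mathcal H$ let $R_nu=(L+1)^{-1}f_n$, where $f_n(x)$ is the mean of $(\mathcal L+1)u$ on $T^{-1}(x)$. The next lemma is essentially known; compare [8].

**Lemma A.2.** *A sequence with $[u_n]$ bounded is precompact. If it converges to $u$, then $u\in\mathcal H$, $JLu_n\rightharpoonup\mathcal Lu$ and $\mathcal E(u_n)\to\sigma\|\nabla u\|_\Omega^2$. For every $u\in\mathcal H$, we have $R_nu\to u$ and $LR_nu\to\mathcal Lu$.*

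*Proof.* Precompactness, with limits in $H^1$, follows from (A.1). By [16, Theorem 8], $f_\varepsilon\to f$ in $L^2(\Omega)$ implies $\liminf\mathcal E_\varepsilon(f_\varepsilon)\ge\sigma\|\nabla f\|_\Omega^2$. For smooth $g$, also $\mathcal E_\varepsilon(g)\to\sigma\|\nabla g\|_\Omega^2$. Apply the inequality to $g+tJu_n$ and let $t\to0$ from both sides. This gives $\mathcal E_\varepsilon(Ju_n,g)\to\sigma\int\nabla u\cdot\nabla g$.

By (A.2), $u\in\mathcal H$ and every weak limit of $JLu_n$ equals $\mathcal Lu$. Convergence of $\langle u_n,Lu_n\rangle$ follows. The last assertion follows by applying this to $R_nu$, since $\mathcal L+1$ is injective. ∎

Write $E_n^0(u)=\mathcal E(u)+\lambda\|Lu\|^2$. If $u_n\to u$ with $[u_n]$ bounded, expanding the square gives
$$E_n^0(u_n)=E_0(u)+\lambda[u_n-R_nu]^2+o(1).\tag{A.5}$$

Let $\mathcal D$ be the image of the polynomials under $(\mathcal L+1)^{-1}$. It has a countable basis and is dense in $\mathcal H$. Its elements are smooth in $\Omega$ and continuous on $\overline\Omega$. For $u\in\mathcal D$ we have $\|R_nu-u\|\to0$, so (A.3) gives
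$$\frac1m\sum_{s\in S}|R_nu-u(s)|_s^2\to0\quad\text{in probability}.\tag{A.6}$$

### A.2. Heat Kernel Bounds

Call $f$ *local at $s$* if it is supported in $B_s$ and $\|f\|^2\le C_1\varepsilon^{-d}$, for a fixed $C_1$. Call it a *unit charge* if also $f\ge0$ and $\langle f,1\rangle=1$. For example, $q_s$ is a unit charge.

**Lemma A.3.** *Uniformly in $s\in\Omega$, a local $f$ satisfies*
$$\|e^{-tL}f\|^2\le C\big(1+(t+\varepsilon^2)^{-d/2}\big).$$
*For a unit charge $p$ and $t\le1$, the function $p_t=e^{-tL}p$ satisfies*
$$\langle p_t,|\cdot-s|\rangle\le C(t+\varepsilon^2)^{1/2},\qquad \|p_t\|^2\ge c(t+\varepsilon^2)^{-d/2}.$$

*Proof.* We follow [12]. Nash's inequality on $\Omega$, applied to $Iu$, gives
$$\|u\|^2\le Ch^2\mathcal E(u)+Ch^{-d}\langle|u|,1\rangle^2\qquad(\varepsilon\le h\le1).$$
The semigroup contracts $L^1$, and $\langle|f|,1\rangle\le C$. While $y(t)=\|e^{-tL}f\|^2$ exceeds a large constant $C'$, take $h=(C'/y)^{1/d}$. We obtain $y'\le-cy^{1+2/d}$. Together with $y\le C_1\varepsilon^{-d}$, this proves the first bound.

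Put $t'=t+\varepsilon^2$, $\mu(t)=\varepsilon+\langle p_t,|\cdot-s|\rangle$ and $H(t)=-\langle p_t,\log p_t\rangle$. Cauchy–Schwarz and the inequality $(a-a')^2\le(a+a')(a-a')\log(a/a')$ give
$$|\mu'|^2\le C\langle Lp_t,\log p_t\rangle=CH'.$$
Jensen's inequality gives
$$-\log\|p_t\|^2\le H\le1+\log\langle1,e^{-|\cdot-s|/\mu}\rangle\le C+d\log\mu.\tag{A.7}$$
Therefore $N=H/d-\frac12\log t'+C$ is nonnegative for a suitable $C$, and $\mu\ge c\sqrt{t'}e^N$. Moreover,
$$|\mu'|\le C\big(N'+1/(2t')\big)^{1/2}\le C\big((2t')^{-1/2}+N'\sqrt{t'/2}\big).$$
Integrating by parts and using $N\ge0$ yields $\mu\le C\sqrt{t'}(1+N)$. Thus $N$ is bounded. The moment bound follows, and (A.7) gives the lower bound. ∎

Let $G=(L+1)^{-2}$. Let $(\tau_j,\psi_j)$ be orthonormal eigenpairs of $L$, and let $\Pi_\tau=1_{[0,\tau]}(L)$. Writing powers of the resolvent as integrals of the semigroup gives, for local $f$ and $\tau\ge1$,
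$$
\begin{gathered}
\|\Pi_\tau f\|^2\le C\tau^{d/2},\qquad \|(L+1)^{-1}f\|^2\le Cr_n,\\
\|Gf\|^2=o(r_n)\ \ (d\ge4),\qquad \|(L+\tau)^{-1}f\|^2\le C\tau^{d/2-2}\ \ (d\le3).
\end{gathered}\tag{A.8}
$$
There is also $c_0>0$ such that, for $1\le\tau\le c_0\varepsilon^{-2}$,
$$\|\Pi_\tau q_s\|^2\ge c\tau^{d/2},\qquad \|Q\Pi_\tau u\|\ge\tfrac12\|\Pi_\tau u\|,\qquad \operatorname{rank}\Pi_\tau\le C\tau^{d/2}.\tag{A.9}$$
For the first bound, take $p=q_s$ and use $\|p_t\|^2\le\|\Pi_\tau p\|^2+e^{-t\tau}\|p_{t/2}\|^2$, with $t\tau$ a large constant. For bounded $\tau$, use the constant eigenfunction instead. The second bound follows from (A.3). It implies
$$\operatorname{rank}\Pi_\tau\le4\sum_{\tau_j\le\tau}\|Q\psi_j\|^2=\frac4{|V|}\sum_{s\in V}\|\Pi_\tau q_s\|^2,$$
which gives the third.

### A.3. Potentials of the Labels

In this subsection $d\ge4$. For a function $\varphi$ on $\mathbb R^d$, write $\varphi^s(x)=\varphi((x-s)/\varepsilon)$ and $\varphi_s=\varepsilon^{-d}\varphi^s$. For $\varphi\in L^2(B)$ define
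$$\mathcal G\varphi=c_\eta^{-1}\int\varphi\quad(d=4),\qquad \widehat{\mathcal G\varphi}=(1-\hat\eta)^{-2}\hat\varphi\quad(d\ge5).$$
We have $1-\hat\eta\asymp\min(|\xi|^2,1)$ and
$$(1-\hat\eta)^{-2}=1+2\hat\eta+\hat\eta^2(3-2\hat\eta)(1-\hat\eta)^{-2}.$$
For $d\ge5$ the last term is integrable. Hence $\mathcal G\varphi$ is continuous for $\varphi\in C_c(B)$. Also $\mathcal G$ is bounded and self-adjoint on $L^2(B)$, with $\mathcal G\ge1/4$. Thus (3.1) says that $c_\eta=\int_B\mathcal G^{-1}1$. For every $d\ge4$ we can therefore fix $\varphi_j\in C_c(B)$ with
$$\mathcal G\varphi_j\to1\text{ in }L^2(B),\qquad \int\varphi_j\to c_\eta,\qquad \int\varphi_j\mathcal G\varphi_j\to c_\eta.\tag{A.10}$$

**Lemma A.4.** *Let $\varphi\in C_c(B)$. Then $|r_n^{-1}G\varphi_s-(\mathcal G\varphi)^s|_s$ is bounded, and it tends to zero uniformly for $s$ in compact subsets of $\Omega$. If $d=4$, then also $\int\omega_s(G\varphi_s)^2d\nu\le C$.*

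*Proof.* The seminorm $|u|_s$ is the supremum of $\langle f,u\rangle$ over $f$ supported in $B_s$ with $\|f\|^2\le\varepsilon^{-d}$. So boundedness follows from (A.8), and Lemma A.3 gives
$$|e^{-tL}\varphi_s|_s\le C\big(1+(t+\varepsilon^2)^{-d/2}\big).$$
Let $s=s_n$ stay in a compact subset of $\Omega$.

*The case $d\ge5$.* We have
$$r_n^{-1}G\varphi_s=\int_0^\infty ye^{-\varepsilon^2y}e^{-y\varepsilon^2L}\varphi^s\,dy .$$
The part with $y>Y$ has $|\cdot|_s$-seminorm at most $C(\varepsilon^{d-4}+Y^{2-d/2})$.

For $f\in C_c(\mathbb R^d)$, Riemann sums give $\varepsilon^2Lf^s-(f-\eta*f)^s\to0$ uniformly on $V$. The operators $\varepsilon^2L$ are uniformly bounded in the supremum norm. By the exponential series,
$$e^{-y\varepsilon^2L}\varphi^s-\big(e^{-y(1-\eta*)}\varphi\big)^s\to0$$
uniformly on $V$ and for $y\le Y$. Finally, $\int_0^Yye^{-y(1-\eta*)}\varphi\,dy\to\mathcal G\varphi$ in $L^2(B)$ as $Y\to\infty$. Indeed, the Fourier transforms converge in $L^1$ on $|\xi|\le1$ and in $L^2$ elsewhere.

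*The case $d=4$.* Let $p$ be a unit charge at $s$, and let $\varepsilon^2\ll t=t_n\ll1$. Put
$$\Phi_n(y,z)=t^2(Jp_{yt})(s+\sqrt t\,z),$$
extended by zero. For fixed $y>0$, Lemma A.3 and the spectral theorem give $\mathcal E(p_{yt})\le C(yt)^{-3}$. By (A.1) and Sobolev's inequality on $\Omega$, the function $\Phi_n(y)$ is within $o(1)$ in $L^2$ of a sequence bounded in $H^1_{\rm loc}\cap L^4(\mathbb R^4)$. Its mass tends to one, and its first moment is at most $C\sqrt y+o(1)$. Hence $\Phi_n(y)$ is precompact in $L^2(\mathbb R^4)$.

For $g\in C_c^\infty(\mathbb R^4)$, apply (A.2) to $g((\cdot-s)/\sqrt t)$. This function has $\mathcal E_\varepsilon=O(t)$. Taylor's formula then gives, for $0<y_1<y_2$,
$$\int(\Phi_n(y_2)-\Phi_n(y_1))\,g=\sigma\int_{y_1}^{y_2}\!\!\int\Phi_n\,\Delta g+o(1).$$
By Arzelà–Ascoli, subsequences converge to weakly continuous curves of probability measures solving $\partial_y\Phi=\sigma\Delta\Phi$. The moment bound shows that these curves start from $\delta_0$, so each is the Gaussian kernel. Taking $y=1/2$, we find for any two unit charges $p,p'$ at $s$ that
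$$t^2\langle p',e^{-tL}p\rangle=t^2\langle p'_{t/2},p_{t/2}\rangle\to(4\pi\sigma)^{-2}.$$

In $\langle p',Gp\rangle=\int_0^\infty te^{-t}\langle p',e^{-tL}p\rangle dt$, the ranges $t<\varepsilon^2$ and $t>1$ contribute $O(1)$. In the remaining range substitute $t=\varepsilon^{2a}$, $0<a<1$. Dominated convergence gives
$$r_n^{-1}\langle p',Gp\rangle\to2(4\pi\sigma)^{-2}=c_\eta^{-1}.$$
Every local $f=(f_++q_s)-(f_-+q_s)$ is a combination of two unit charges with bounded coefficients. Since $\langle\varphi_s,1\rangle\to\int\varphi$, the claimed convergence follows.

*The oscillation bound.* Split $G\varphi_s$ into the spectral bands $[0,1]$ and $(\tau/2,\tau]$, for dyadic $2\le\tau\le c_0\varepsilon^{-2}$, and a remainder. The piece $v$ with upper endpoint $\tau$ has $\|v\|^2\le C\tau^{-2}$ by (A.8). It satisfies
$$\omega_s(v)^2\le\|v\|^2\sum_{\tau_j\le\tau}\omega_s(\psi_j)^2 .$$
By (A.3) and (A.9), the $L^2(\nu)$ norm of $\omega_s(v)$ is at most $C\varepsilon\sqrt\tau$. These bounds have a bounded sum. The remainder has squared norm at most $C\varepsilon^4$, so its oscillation is bounded too. ∎

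Suppose now that $m/r_n\to\kappa\in(0,\infty)$. Then $m=o(n)$. For $a\in C(\overline\Omega)$ and $\varphi\in C_c(B)$ define the corrector
$$w_n=G\Big(\frac1m\sum_{s\in S}a(s)\varphi_s-\phi_n\Big),\qquad \phi_n=\int a(s)\varphi_s\,d\nu(s).$$
The functions $\phi_n$ are uniformly bounded and converge to $a\int\varphi$. For every $u$,
$$\frac1m\sum_{s\in S}a(s)\langle\varphi_s,u\rangle=\langle\phi_n,u\rangle+\langle(L+1)w_n,(L+1)u\rangle.\tag{A.11}$$

**Lemma A.5.** *In probability, $\|w_n\|\to0$,*
$$\frac1m\sum_{s\in S}\big|w_n-\kappa^{-1}a(s)(\mathcal G\varphi)^s\big|_s^2\to0,\qquad [w_n]^2\to\kappa^{-1}\|a\|_\Omega^2\int\varphi\,\mathcal G\varphi .$$
*If $d=4$, then also $\sum_{s\in S}\omega_s(w_n)^2\to0$.*

*Proof.* By (A.8), $\mathbb E\|w_n\|^2=o(r_n)/m\to0$. For a labeled point $s$, write
$$w_n=m^{-1}a(s)G\varphi_s+w^{(s)}.$$
The function $w^{(s)}$ depends only on $V$ and the other labeled points. By (A.8), it satisfies $\mathbb E\|w^{(s)}\|^2\to0$ and $\mathbb E[w^{(s)}]^2\le C$. Conditioning on the other labeled points and using (A.3), we get
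$$\mathbb E|w^{(s)}|_s^2\to0,\qquad \mathbb E\,\omega_s(w^{(s)})^2\le C\varepsilon^2 .$$
Lemma A.4 now gives the second assertion. For $d=4$ it also gives $\mathbb E\sum_s\omega_s(w_n)^2\le C/m+Cm\varepsilon^2\to0$. The limit of $[w_n]^2$ follows from (A.11) with $u=w_n$, the second assertion, and the law of large numbers. ∎

### A.4. Imposing the Labels

Given $v$, put $v^\flat(x)=b(s)$ if $s$ is a nearest labeled point to $x$ and $|x-s|\le\varepsilon$. Put $v^\flat=v$ elsewhere. Since $\|L\|\le C\varepsilon^{-2}$,
$$[v^\flat-v]^2\le C\varepsilon^{d-4}\sum_{s\in S}|v-b(s)|_s^2.\tag{A.12}$$
On $B_s$ we have $|v^\flat-b(s)|\le C\varepsilon$. This difference vanishes if no other labeled point lies within $2\varepsilon$ of $s$. For $V=P$ it follows that
$$E_n(v^\flat)\le E_n^0(v^\flat)+Z_n,\qquad \mathbb EZ_n\le Cm\varepsilon^{d-2}.\tag{A.13}$$
Here $Z_n$ is $C\varepsilon^{-2}$ times the fraction of labeled points having another one within $2\varepsilon$. We always have $E_n\ge E_n^0$.

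**Lemma A.6.** *Let $h=h_n$ be a bounded real function with $\|h(L)q_s\|^2\asymp\ell_n$ uniformly in $s$. Assume $m^2\|h\|_\infty^2=o(\ell_n)$. With probability tending to one, every $a\in\mathbb R^S$ equals $Qw|_S$ for some $w=h(L)y$ with*
$$\|y\|^2\le\frac C{\ell_n}\sum_sa_s^2,\qquad \sum_{s\in S}\omega_s(w)^2\le W_n\|y\|^2 .$$
*Here $W_n$ does not depend on $a$, and $\mathbb EW_n\le Cm\varepsilon^2\sum_j\tau_jh(\tau_j)^2$.*

*Proof.* Put $v_s=h(L)q_s$. For distinct labeled points, (A.3) gives
$$\mathbb E\langle v_s,v_{s'}\rangle^2=\mathbb E\,|Q(h(L)v_s)(s')|^2\le C\|h\|_\infty^2\ell_n .$$
So the off-diagonal part of the Gram matrix of $(v_s)_{s\in S}$ has Hilbert–Schmidt norm $o_{\mathbb P}(\ell_n)$. With probability tending to one, the Gram matrix is therefore at least $c\ell_n$. Let $y$ be the solution of least norm of $\langle v_s,y\rangle=a_s$, $s\in S$. Take $W_n=\sum_s\sum_jh(\tau_j)^2\omega_s(\psi_j)^2$, and use Cauchy–Schwarz and (A.3). ∎

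**Lemma A.7.** *Let $d\ge5$, or let $d=4$ and $m\le r_n^3$. With probability tending to one, every $v$ has a modification of the form $\tilde v=(v+w)^\flat$ with*
$$[\tilde v-v]^2\le C\sum_{s\in S}\big(r_n^{-1}|Qv(s)-b(s)|^2+\varepsilon^{d-4}\omega_s(v)^2\big).$$

*Proof.* For $d\ge5$ take $w=0$ and use (A.12).

For $d=4$ take $h(\tau)=\tau^{-1}1_{(\varepsilon^{-1/2},\varepsilon^{-1}]}(\tau)$. On this range $\|\Pi_\tau q_s\|^2\asymp\tau^2$, so integration by parts gives $\|h(L)q_s\|^2\asymp r_n$. Also $\|h\|_\infty^2\le\varepsilon$, and (A.9) gives $\sum_j\tau_jh(\tau_j)^2\le C/\varepsilon$. Thus Lemma A.6 applies, with $\mathbb EW_n\le Cm\varepsilon\to0$. Use it with $a_s=b(s)-Qv(s)$. Then $[w]\le2\|y\|$ and $|v+w-b(s)|_s=\omega_s(v+w)$. Now apply (A.12) to $v+w$. ∎

## Appendix B. Proofs of the Theorems

We prove the compactness assertions of Theorem 3.3 along with the corresponding $\Gamma$-limits. Convergence of minimizers then follows, because these limits are strictly convex on their effective domains. In limsup inequalities, a diagonal argument lets us allow errors that can be made arbitrarily small.

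### B.1. Proof of Theorem 3.1

Here $V=U$. We first treat the terms involving $\theta_n$.

**Lemma B.1.** *Assume only that $b\in C^2(\mathbb R^d)$ and $\theta_n\to\theta$. With probability tending to one,*
$$\|Au\|\le C(1+\|u\|),\qquad |\theta_nX_n(u)|\le C(1+[u])\qquad\text{for all }u.$$
*After extraction, whenever $u_n\to u$ with $[u_n]$ bounded, we have $Au_n\to\theta(u-b)$ and*
$$\theta_nX_n(u_n)\to\theta X(u),\qquad X(u)=\sigma\int_\Omega\nabla(b-u)\cdot\nabla b+\beta_\eta\int_{\partial\Omega}(u-b)\partial_{\mathbf n}b .$$

*Proof.* Let $d_S(x)=|U|^{-1}\sum_s\eta_\varepsilon(x-s)$. The degree bound for $P$ gives $d_S\le C$. Also
$$\mathbb E\|d_S-\theta_nD_\varepsilon\|^2\le Cm\varepsilon^{-d}n^{-2}\to0 .$$
Since $Au=d_S\,(u-b)+O(\varepsilon)$, the claims about $A$ follow.

Next, $g_u=D\,(b-Qu)$. By (A.8), $g_u(s)$ is the inner product of $(1,(L+1)u)$ with a vector $y_s\in\mathbb R\oplus L^2(U)$ satisfying $\|y_s\|^2\le Cr_n$. Consider the vector
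$$\frac{\theta_n}{m^2\varepsilon^2}\sum_{s\ne s'}\eta_\varepsilon(s-s')(b(s)-b(s'))\,y_s .$$
Summands with disjoint indices are independent. Counting pairs of summands that share one or two indices bounds its variance by
$$C\theta_n^2r_n\varepsilon^{-2}\big(m^{-1}+m^{-2}\varepsilon^{-d}\big)\le C\,\frac{r_n\varepsilon^{d-2}}{n\varepsilon^d}\to0 .$$
Hence, uniformly in $u$,
$$\theta_nX_n(u)=\theta_n\frac{m-1}m\int_\Omega g_uL_\varepsilon b+o_{\mathbb P}(1)(1+[u]).\tag{B.1}$$

Taylor's formula gives
$$L_\varepsilon b=\varepsilon^{-1}\nabla b\cdot k_\varepsilon+f_\varepsilon,\qquad k_\varepsilon(x)=\int_{x+\varepsilon z\notin\Omega}z\,\eta(z)\,dz,$$
where $f_\varepsilon$ is bounded and tends to $-\sigma\Delta b$ pointwise. The field $k_\varepsilon$ is supported within $\varepsilon$ of $\partial\Omega$. Thus $\|L_\varepsilon b\|_\Omega\le C\varepsilon^{-1/2}$, and the trace inequality gives $\int|fL_\varepsilon b|\le C\|f\|_{H^1}$. By (A.1) and (A.3), we may replace $g_u$ by $D_\varepsilon(b-Iu)$ in (B.1). This proves the bound on $\theta_nX_n$.

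To find the limit, use a partition of unity and charts in which $\Omega=\{x_d>\psi(x')\}$. In the boundary layer write $x=(x',\psi(x')+\varepsilon a)$ with $0<a<C$. Put $t=a(1+|\nabla\psi|^2)^{-1/2}$. Then $\varepsilon^{-1}dx$ is $dt$ times surface measure. At each point where $\psi$ is differentiable,
$$D_\varepsilon\to\int_{z_1<t}\eta,\qquad k_\varepsilon\to\mathbf n\int_{z_1>t}z_1\eta .$$
In these coordinates $Iu_n$ differs from its trace by $O(\sqrt\varepsilon)$ in $L^2(dx'da)$. The traces converge to that of $u$, since the trace map is compact. As $\int_0^\infty\int_{z_1>t}z_1\eta\,dz\,dt=\sigma$, dominated convergence gives
$$\int_\Omega g_{u_n}L_\varepsilon b\to-\sigma\int_\Omega(b-u)\Delta b+(\sigma-\beta_\eta)\int_{\partial\Omega}(b-u)\partial_{\mathbf n}b=X(u).$$
Finally, $\theta_n(m-1)/m\to\theta$. ∎

Expanding the square shows that
$$F(u)=2\sigma\|\nabla u\|_\Omega^2+\lambda\|\mathcal Lu+\theta(u-b)\|_\Omega^2+(2+\lambda)\|u-b\|_\Omega^2+2\lambda\theta X(u).\tag{B.2}$$
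Until B.1.4, assume $m/r_n\to\infty$. For bounded $a$, the empirical mean of $a(s)(L+1)^{-1}q_s$ has variance at most $Cr_n/m$. Therefore
$$\Big|\frac1m\sum_{s\in S}a(s)Qu(s)-\int_\Omega a\,Qu\Big|\le o_{\mathbb P}(1)[u]\quad\text{uniformly in }u.\tag{B.3}$$

#### B.1.1. Compactness

Let $F_n^+=F_n-2\lambda\theta_nX_n$, which is a sum of nonnegative terms. The term $Y_n$ gives $|m^{-1}\sum_sQu(s)|\le C(1+F_n^+(u))^{1/2}$. Apply (B.3) with $a=1$ to $u-\bar u$, and use Poincaré's inequality. We obtain
$$\|u\|\le C(1+F_n^+(u))^{1/2}+o(1)[u].$$
Since $\|Lu\|\le CF_n^+(u)^{1/2}+\|Au\|$, Lemma B.1 yields
$$[u]^2\le C(1+F_n^+(u))\le CF_n(u)+C(1+[u]).$$
An upper bound on $F_n(u_n)$ thus bounds $[u_n]$, and Lemma A.2 applies.

#### B.1.2. Liminf inequality

Let $u_n\to u$ with bounded energy. Lemmas A.2 and B.1 handle all terms except $Y_n$. For $a\in C_c(\Omega)$, we have $D\to1$ uniformly on the support of $a$. By Jensen's inequality,
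$$Y_n(u_n)\ge(2+\lambda-o(1))\frac1m\sum_{s\in S}\big(2a(s)(Qu_n(s)-b(s))-a(s)^2\big).$$
By (B.3), the right side tends to $(2+\lambda)\int(2a(u-b)-a^2)$. Let $a\to u-b$ in $L^2$ through a countable dense family, and use (B.2).

#### B.1.3. Limsup inequality

Since $F$ is continuous on $\mathcal H$, it suffices to consider $u\in\mathcal D$. By (A.6), for any sequence $m$,
$$Y_n(R_nu)=\frac{2+\lambda}m\sum_{s\in S}(u(s)-b(s))^2+o_{\mathbb P}(1).\tag{B.4}$$
The law of large numbers and Lemmas A.2 and B.1 give $F_n(R_nu)\to F(u)$.

#### B.1.4. Necessity

Suppose that $m/r_n\to\kappa<\infty$ along a subsequence. Then $\theta=0$. We show that the liminf inequality fails.

If $d\le3$, we may assume that $m$ is fixed. Evaluation on $S$ maps $\mathcal H$ onto $\mathbb R^S$, so it also maps the dense subspace $\mathcal D$ onto $\mathbb R^S$. Since $\mathcal D$ has infinite dimension, there is $u\in\mathcal D$ with $u=b$ on $S$ and $u\ne b$. By (B.4),
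$$F_n(R_nu)\to F(u)-(2+\lambda)\|u-b\|_\Omega^2<F(u).$$

Let $d\ge4$. Adding the same constant to $u$ and $b$ changes neither functional, so we may assume $b\not\equiv0$. If $\kappa=0$, Lemma A.7 with $v=0$ gives $[\tilde v]\to0$ and $Y_n(\tilde v)\le C\varepsilon^2$. Hence $F_n(\tilde v)\to0<F(0)$.

If $\kappa>0$, take the corrector with $a=\kappa b$, and use (A.10) to choose $\varphi$ with $\int\eta\,\mathcal G\varphi>0$. By Lemma A.5, $tw_n\to0$ and
$$\lim_nF_n(tw_n)=F(0)-2t(2+\lambda)\|b\|_\Omega^2\int\eta\,\mathcal G\varphi+O(t^2).$$
This is less than $F(0)$ for small $t>0$. ∎

### B.2. Proof of Theorem 3.2

From now on $V=P$.

#### B.2.1. Liminf inequality and compactness for $d\ge4$

For $\kappa=0$ the liminf inequality follows from (A.5). Let $\kappa>0$ and $E_n(u_n)\le C$. Any $\varphi\in C_c(B)$ satisfies $|\varphi|\le C\eta$. So the labeled part of (2.2) gives
$$\frac1m\sum_{s\in S}\langle\varphi_s,u_n-b(s)\rangle^2\le C\varepsilon^2.\tag{B.5}$$
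Poincaré's inequality bounds $[u_n-\bar u_n]$. Apply (A.11) to $u_n-\bar u_n$, with $a=1$ and $\int\varphi\ne0$. Comparison with (B.5) bounds $\bar u_n$. Thus $[u_n]$ is bounded, which proves compactness.

Suppose that $u_n\to u$. By Lemmas A.2 and A.5, $J(L+1)w_n\rightharpoonup0$, whereas $(L+1)R_nu$ converges strongly. Hence (A.11) and (B.5) give
$$\langle(L+1)w_n,(L+1)(u_n-R_nu)\rangle\to\Big(\int\varphi\Big)\int_\Omega a(b-u).$$
By Cauchy–Schwarz and Lemma A.5,
$$\liminf_n\,[u_n-R_nu]^2\ge\kappa\,\frac{(\int\varphi)^2}{\int\varphi\,\mathcal G\varphi}\cdot\frac{(\int_\Omega a(b-u))^2}{\|a\|_\Omega^2}.$$
Take $\varphi=\varphi_j$ from (A.10), and let $a$ range over a countable dense set. The lower bound becomes $\kappa c_\eta\|u-b\|_\Omega^2$. Now use (A.5) and $E_n\ge E_n^0$.

#### B.2.2. Limsup inequality for $d\ge4$

It suffices to consider a countable dense set of $u\in\mathcal D$. Since $m\varepsilon^{d-2}\to0$, both $Z_n$ and $\varepsilon^{d-4}\sum_s\omega_s(R_nu)^2$ tend to zero in probability.

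If $\kappa=0$, apply Lemma A.7 to $v_n=R_nu$. Then $[\tilde v_n-v_n]\to0$, so $E_n(\tilde v_n)\to E_0(u)$. Taking $u=0$ shows that $\min E_n\to0$. Poincaré's inequality then gives the last assertion of Theorem 3.3.

If $\kappa>0$, put $v_n=R_nu+w_n$, with $a=\kappa(b-u)$ and $\varphi=\varphi_j$. By (A.5), (A.6) and Lemma A.5, we have $v_n\to u$ and
$$E_n^0(v_n)\to E_0(u)+\lambda\kappa\|u-b\|_\Omega^2\int\varphi_j\mathcal G\varphi_j,$$
$$\frac1m\sum_{s\in S}|v_n-b(s)|_s^2\to\|u-b\|_\Omega^2\,\|\mathcal G\varphi_j-1\|_{L^2(B)}^2 .$$
Lemma A.7 gives
$$\limsup_n\,[\tilde v_n-v_n]\le C\|\mathcal G\varphi_j-1\|_{L^2(B)},$$
with $C$ independent of $j$. For $d=4$ this step uses the last assertion of Lemma A.5. Apply (A.13) and let $j\to\infty$. This proves (a).

#### B.2.3. Liminf inequality and compactness for $d\le3$

Let $m$ be fixed. We claim that
$$u_n\to u\ \text{ and }\ [u_n]\le C\quad\Longrightarrow\quad Qu_n(s)\to u(s)\ \text{ for all }s\in\Omega.\tag{B.6}$$
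With $p_t=e^{-tL}q_s$ and $t\le1$, Lemma A.3 gives
$$|Qu_n(s)-\langle p_t,u_n\rangle|\le\int_0^t\|p_y\|\,\|Lu_n\|\,dy\le Ct^{1-d/4}.$$
For fixed $t$, the norm $\|p_t\|$ is bounded. Since $u\in C(\overline\Omega)$, we get $\langle p_t,u_n-u\rangle\to0$. The moment bound shows that $\limsup_n|\langle p_t,u\rangle-u(s)|\to0$ as $t\to0$. This proves (B.6).

If $E_n(u_n)\le C$, then $|Qu_n(s)-b(s)|\le C\varepsilon^2|Lu_n(s)|\to0$ on $S$. Also $|Q(u_n-\bar u_n)(s)|\le C[u_n-\bar u_n]\le C$ by (A.8). So $\bar u_n$ is bounded, and compactness follows. By (B.6), every limit equals $b$ on $S$. The liminf inequality follows from (A.5).

#### B.2.4. Limsup inequality for $d\le3$

We first show that, after extraction, almost surely
$$\limsup_n\varepsilon^{-1}\omega_s(R_nv)\le C|\nabla v(s)|\qquad(v\in\mathcal D,\ s\in S).\tag{B.7}$$
For $g\in C^\infty(\mathbb R^d)$ we have $\mathcal E_\varepsilon(Jg-g)\le C\delta^2/\varepsilon^2$. Hence $\mathcal E(g)\to\sigma\|\nabla g\|_\Omega^2$, and Lemma A.2 gives $\mathcal E(R_nv-g)\to\sigma\|\nabla(v-g)\|_\Omega^2$. By (A.3),
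$$\limsup_n\varepsilon^{-2}\,\mathbb E\,\omega_s(R_nv-g)^2\le C\|\nabla(v-g)\|_\Omega^2 .$$
Also $\limsup_n\varepsilon^{-1}\omega_s(v-g)\le C|\nabla(v-g)(s)|$. The unconditional second moment of this last bound is at most $C\|\nabla(v-g)\|_\Omega^2$. Letting $g\to v$ in $H^1$ shows that $\varepsilon^{-1}\omega_s(R_nv-v)\to0$ in probability. Applying this to a basis of $\mathcal D$ proves (B.7).

Let $u\in\mathcal H$ equal $b$ on $S$. There are $u_j\in\mathcal D$ with $u_j\to u$ in $\mathcal H$ and $\nabla u_j\to0$ on $S$. Indeed, for $d\ge2$ there are functions $g\in C_c^\infty(\Omega)$ with prescribed gradients on $S$ and arbitrarily small $H^2$ norm. Subtract such a $g$ from an approximation of $u$ in $\mathcal D$. Then approximate $(\mathcal L+1)g$ uniformly by polynomials. By interior regularity, this approximates $g$ by elements of $\mathcal D$ both in $\mathcal H$ and in $C^1_{\rm loc}$.

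Choose $g_s\in\mathcal D$ with $g_s(s')=1_{s=s'}$ on $S$, as in B.1.4. By (B.6), there are coefficients $a_{s,n}\to b(s)-u_j(s)$ such that
$$v_n=R_n\Big(u_j+\sum_sa_{s,n}g_s\Big)$$
satisfies $Qv_n=b$ on $S$. By (A.12), (B.7) and $\varepsilon^{d-2}\le1$,
$$\limsup_n\,[v_n^\flat-v_n]^2\le C_S\sum_{s\in S}\big(|\nabla u_j(s)|^2+|u_j(s)-b(s)|^2\big).$$
The right side tends to zero as $j\to\infty$. Also $Z_n=0$ for large $n$. Lemma A.2 and (A.13) complete the proof. ∎

### B.3. Proof of Theorem 3.4

#### B.3.1. Necessity

Suppose that $m/r_n\to\kappa<\infty$ along a subsequence, and apply Theorem 3.3. If $d\ge4$ and $\kappa=0$, the minimizers become constant. If $d\ge4$ and $\kappa>0$, their limit can equal $b$ only if $b$ is a critical point of $E_0$. That would make $b$ constant.

If $d\le3$, we may assume that $m$ is fixed. When the limit equals $b$, the first variation of $E_0$ at $b$ is a linear combination of evaluations on $S$. If this happened almost surely, it would happen for two disjoint sets $S$. Evaluations at distinct points are linearly independent on $\mathcal H$. So the first variation would vanish, and again $b$ would be constant.

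#### B.3.2. A sampling inequality

**Lemma B.2.** *Let $\tau\to\infty$, $\tau\le c_0\varepsilon^{-2}$ and $\tau^{d/2}\log\tau=o(m)$. If $d\ge4$, assume also $\tau^2r_n\le m$. With probability tending to one, every $u$ satisfies*
$$\|u\|^2\le\frac Cm\sum_{s\in S}Qu(s)^2+\frac{C\log\tau}{\tau^2}\|Lu\|^2 .$$

*Proof.* We use the matrix Chernoff bound [21, Theorem 2.2]. Sample without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $R$. If the expected sum is at least $\mu$, then the sum is at least $\mu/2$, except with probability at most $ke^{-\mu/(8R)}$.

Write $\Pi=\Pi_\tau$, and apply this bound to $m^{-1}\Pi q_s\otimes\Pi q_s$ on the range of $\Pi$. By (A.8) and (A.9), with probability tending to one,
$$\frac1m\sum_{s\in S}(Q\Pi u(s))^2\ge\frac18\|\Pi u\|^2\quad\text{for all }u.\tag{B.8}$$

Put $\gamma_{ss'}=m^{-1}\tau^2\langle q_s,(L+\tau)^{-2}q_{s'}\rangle$. The operator $\tau^2(L+\tau)^{-2}$ preserves positivity and constants. By (A.8), $0\le\gamma_{ss'}\le C$. Since $n^{-1}\sum_{s'\in P}q_{s'}\le C$, the conditional mean of $\sum_{s'\in S}\gamma_{ss'}$ given $s$ is bounded.

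Exponential moments of a sum sampled without replacement are at most those with replacement [10, Theorem 4]. Therefore $\mathbb E\exp(\sum_{s'\in S}\gamma_{ss'})\le C$. Let $S'$ consist of the labeled points whose row sum is at most $d\log\tau$. By Markov's inequality, $|S\setminus S'|\le m\tau^{-3d/4}$ with probability tending to one.

By (A.8), the discarded points contribute at most $C\tau^{-d/4}\|\Pi u\|^2$ to (B.8). So (B.8) holds for $S'$ with constant $1/16$. The Gram matrix $(\gamma_{ss'})_{s,s'\in S'}$ has norm at most $d\log\tau$, by its row sums. Equivalently,
$$\frac1m\sum_{s\in S'}Qv(s)^2\le\frac{d\log\tau}{\tau^2}\|(L+\tau)v\|^2\quad\text{for all }v.$$
Take $v=u-\Pi u$, for which $\tau\|v\|\le\|Lu\|$ and $\|(L+\tau)v\|\le2\|Lu\|$. Since $Q\Pi u=Qu-Qv$, the lemma follows. ∎

Because $b$ is Lipschitz, $\mathcal E(b)\le C$. For $1\le t\le\varepsilon^{-2}$, the spectral theorem and (A.3) show that $b_t=\Pi_tb$ satisfies
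$$\mathcal E(b_t)\le C,\qquad [b_t]^2\le Ct,\qquad \|b_t-b\|^2+\int|b_t-b(s)|_s^2\,d\nu\le C/t.\tag{B.9}$$
Put $e_n=\min E_n$. The labeled curvature term gives $m^{-1}\sum_s|Qu_n(s)-b(s)|^2\le C\varepsilon^4e_n$. Applying Lemma B.2 to $u_n-b_\tau$, we obtain
$$\|u_n-b\|^2=O_{\mathbb P}\big(\tau^{-2}(e_n+\tau)\log\tau\big).\tag{B.10}$$

#### B.3.3. Sufficiency

Assume $m/r_n\to\infty$, and put $M=\min(m,\varepsilon^{-d})$. In every dimension,
$$e_n=O_{\mathbb P}\big((M\varepsilon^{d-4})^{1/2}\big).\tag{B.11}$$
If $m\ge\varepsilon^{-d}$, this follows from $E_n(b)\le C\varepsilon^{-2}$. Otherwise take $t=(m\varepsilon^{d-4})^{1/2}\in[1,\varepsilon^{-2}]$. By (A.12), (A.13) and (B.9),
$$E_n(b_t^\flat)=O_{\mathbb P}(t+m\varepsilon^{d-4}/t+m\varepsilon^{d-2})=O_{\mathbb P}(t).$$

*The case $d\ge4$.* Put $K=M/r_n\to\infty$. We claim that $e_n=O_{\mathbb P}(K^{3/4})$. This follows from (B.11) if $d\ge5$, or if $d=4$ and $m>r_n^3$. If $d=4$ and $m\le r_n^3$, apply Lemma A.7 to $b_t$ with $t=\sqrt K$. This gives
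$$e_n=O_{\mathbb P}(t+K/t+m\varepsilon^2)=O_{\mathbb P}(\sqrt K).$$
Now take $\tau=K^{2/5}$. Since $K\le\varepsilon^{-4}$ and $K^{d/4}\le M$, Lemma B.2 applies. By (B.10),
$$\|u_n-b\|^2=O_{\mathbb P}(K^{-1/20}\log K).$$

*The case $d\le3$.* We claim that
$$e_n=O_{\mathbb P}\big(M^{1/2+9/(4d)}\big).\tag{B.12}$$
Put $\tau_*=m^{9/(2d)}$. If $\tau_*>c_0\varepsilon^{-2}$, then $\varepsilon^{-1}\le CM^{9/(4d)}$, and (B.11) implies (B.12).

Otherwise $M=m$ and $m^2\varepsilon^d\to0$. With probability tending to one, no two labeled points are adjacent. Let $t=(m\tau_*)^{1/2}\le\tau_*$. Apply Lemma A.6 with
$$h=1_{[0,\tau_*]},\qquad \ell_n=\tau_*^{d/2}=m^{9/4},\qquad a_s=b(s)-Qb_t(s).$$
Then $\|y\|^2=O_{\mathbb P}(m/(t\ell_n))$ and $W_n=O_{\mathbb P}(m\varepsilon^2\tau_*\ell_n)$. Since $[w]\le2\tau_*\|y\|$ and $\tau_*\le\ell_n$, the function $v=b_t+w$ satisfies
$$Qv=b\ \text{ on }S,\qquad [v]^2+\frac1{m\varepsilon^2}\sum_{s\in S}\omega_s(v)^2=O_{\mathbb P}(t+m\tau_*/t)=O_{\mathbb P}(t).$$

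Let $v'$ equal $b$ on $S$ and $v$ elsewhere. Then $|v'-v|\le C\varepsilon^2|Lv|$ pointwise, so $[v']\le C[v]$. Since labeled points are not adjacent and $q_s(s)=0$, we still have $Qv'=b$ on $S$. Hence $Lv'=0$ on $S$, and $e(v')(s)\le C\varepsilon^{-2}\omega_s(v)^2$. Thus $E_n(v')=O_{\mathbb P}(t)$, which proves (B.12).

Finally take $\tau=M^{2/d}/\log^2M$, which satisfies the hypotheses of Lemma B.2. For $d\le3$ we have $1/2+9/(4d)<4/d$. So (B.10) and (B.12) give $\|u_n-b\|\to0$ in probability. ∎

### B.4. Proof of Remark 3.6

The admissible function $b1_S$ has squared norm at most $Cm/n$. Since $\|L\|\le C\varepsilon^{-2}$, its Dirichlet energy is at most $Cm/(n\varepsilon^2)$ and its CURE energy is at most $Cm/(n\varepsilon^4)$. The function $0^\flat$ has WNLL energy at most $Cm\varepsilon^{d-2}+C\varepsilon^2Z_n$. In each stated regime the minimal energy therefore tends to zero in probability. Poincaré's inequality gives $\|u_n-\bar u_n\|\to0$. ∎
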